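\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}
\newcommand{\ph}{\widehat p}
\newcommand{\pb}{\bar p}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

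\title{Asymptotic error of parallel Bayesian kernel density estimators\\ with a growing number of subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading term of the mean integrated squared error (MISE) of the normalized product of $M$ kernel density estimators, each built from about $n$ samples in $\RR^d$. Miroshnikov and Savelev expanded a weighted substitute for this error when $d=1$ and $M$ is fixed. We expand the error itself, in every dimension, and allow $M$ to grow even faster than any power of $n$. For growing $M$ the leading term has a new form, and it is valid whenever the estimator is consistent. For identical normal subset posteriors the optimal bandwidth changes its behavior at $M\asymp n^{2/(d+6)}$, beyond which the relative error no longer grows with $M$. For identical skewed ones, consistency is attainable exactly when $M=o(n^{4/(d+2)})$. Some restriction on the kernel is necessary: the results hold for the Gaussian kernel, while for the Epanechnikov kernel the MISE is infinite.
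\end{abstract}

\tableofcontents

\section{Introduction}

When a data set is too large for one machine, Bayesian computation can be distributed by splitting the data into $M$ subsets and sampling each subset posterior $p_m$ separately. The machines communicate only at the end, when their samples are merged into an approximation of the full data posterior $p\propto p_1\cdots p_M$. Neiswanger, Wang and Xing \cite{NWX} merge them by forming a kernel density estimator $\ph_m$ of each $p_m$ and setting
\begin{equation}\label{est}
\ph=\ph^{\,*}/\lh,\qquad \ph^{\,*}=\ph_1\cdots\ph_M,\qquad \lh=\int\ph^{\,*}.
\end{equation}
Such products also appear in the work of White, Kypraios and Preston \cite{WKP}. To choose the bandwidths one needs to know the behavior of
\[
\MISE=\E\int_{\RR^d}(\ph-p)^2 .
\]

For $M=1$ this goes back to Rosenblatt \cite{Ros}, Parzen \cite{Par} and Epanechnikov \cite{Epa}. For fixed $M>1$, a rate of convergence for the non-normalized product $\ph^{\,*}$ is given in \cite{NWX}. The closest work to ours is that of Miroshnikov and Savelev \cite{MS}. Because $1/\lh$ need not have moments, they replace $\MISE$ by
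\[
\overline{\MISE}=\E\Big[(\lh/\lambda)^2\int(\ph-p)^2\Big],\qquad\lambda=\int p_1\cdots p_M,
\]
and their main result, \cite[Theorem 4.6]{MS}, gives the leading term of this functional for $d=1$ and fixed $M$. Later work includes upper bounds for a conditional MISE of logspline products \cite{KMC} and error asymptotics for a regression estimator of expectations under $p$ \cite{CLY}. Bardenet, Doucet and Holmes \cite{BDH} point out that $M$ should be expected to grow, and that the available error bound for kernel products is exponential in $M$. We know of no earlier expansion of the MISE of \eqref{est} itself for $M>1$, and of no expansion of either functional as $M\to\infty$.

We first remove the weight $(\lh/\lambda)^2$. Theorem \ref{thm:fixed} gives the expansion of $\MISE$ for fixed $M$, every $d$ and twice differentiable densities, for a class of kernels that contains the Gaussian, logistic and Laplace kernels. It also contains the theorem of \cite{MS}. Under the hypotheses of \cite{MS} alone the weight cannot be removed: for the usual compactly supported kernels $\MISE=\infty$ (Proposition \ref{prop:inf}).

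Our main result, Theorem \ref{thm:main}, treats $M\to\infty$. The posterior then has width $M^{-1/2}$, so the natural quantity is the scale invariant relative error $\cR=\MISE/\int p^2$. We identify a squared bias $\cB$ and a variance $\cV$ such that $\ph$ is consistent if and only if $\cB+\cV\to0$, in which case $\cB+\cV$ is the leading term of $\cR$. The subset posteriors, sample sizes and bandwidths may differ between machines.

As an illustration, take $d=1$, the Gaussian kernel with bandwidth $h$, and $n$ samples from each of $M$ standard normal subset posteriors. Then
\begin{equation}\label{intro}
\cR\sim\frac{3}{16}h^4+\frac{M}{\sqrt2\,nh}\Big[1-2\Big(1+\frac{3}{4Mh^2}\Big)^{-1/2}+\Big(1+\frac1{Mh^2}\Big)^{-1/2}\Big].
\end{equation}
Letting $M\to\infty$ in the formula of \cite{MS} gives \eqref{intro} with the bracket replaced by $1$. The bracket tends to $1$ only if $Mh^2\to0$. When $h$ exceeds the width of the posterior, the noise in $\log\ph^{\,*}$ is almost constant across the posterior, and normalization cancels most of it. As a result, for $M\gg n^{2/7}$ the best bandwidth is asymptotic to $2^{-1/14}n^{-1/7}$, and the best relative error is of order $n^{-4/7}$, independently of $M$. The fixed-$M$ bandwidth loses an unbounded factor, of order $(Mn^{-2/7})^{4/5}$. For the gamma example of \cite{MS}, with shape parameter above $6$, a consistent choice of bandwidth exists exactly when $M=o(n^{4/3})$.

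Two of the effects in our formula have known counterparts for point estimators. A variance of order $1/(nh^{d+2})$ is characteristic of kernel estimation of a mode \cite{Par}. A bias of order $1/(nh^d)$, caused by taking the logarithm of a kernel estimator, is known in simulated maximum likelihood \cite{KSh,KSa}. As in \cite{MS}, we assume independent samples and bandwidths that lie between two powers of $n$. Our statements about optimality and inconsistency concern the estimator \eqref{est} with such bandwidths.

Section \ref{sec:hyp} lists the hypotheses. Sections \ref{sec:fixed} and \ref{sec:grow} treat fixed and growing $M$, respectively. Section \ref{sec:ex} works out optimal bandwidths in examples, and the appendix contains the estimates for a single kernel estimator.

\section{Notation and hypotheses}\label{sec:hyp}

Limits are taken as $n\to\infty$, possibly along a subsequence, and estimates are asserted for large $n$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $m$. We write $\|\cdot\|$ for the norm of $L^2(\RR^d)$ and $\|\cdot\|_k$ for the norm of $L^k(\PP)$. The following four hypotheses are always in force.

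\begin{itemize}
\item[\bf(H1)] $p_1,\dots,p_M$ are probability densities on $\RR^d$, $p^*=\prod_mp_m$, $\lambda=\int p^*>0$ and $p=p^*/\lambda$. The samples $X^m_i\sim p_m$ are all independent,
\[
\ph_m(x)=\frac1{N_mh_m^d}\sum_{i=1}^{N_m}K\Big(\frac{x-X_i^m}{h_m}\Big),
\]
and $\ph$ is given by \eqref{est}, with $\ph=0$ if $\lh=0$.
\item[\bf(H2)] $K$ is a bounded probability density with $\int tK(t)\,dt=0$ and $\int tt^TK(t)\,dt=k_2I$, $k_2<\infty$. We put $R=\int K^2$.
\item[\bf(H3)] $p_m\in C^2$, and $\sup|\nabla^jp_m|+\int|\nabla^jp_m|\le C$ for $j=0,1,2$.
\item[\bf(H4)] $N_m\asymp n$ and $h_m\asymp h$, where $h\le n^{-\eta}$ and $nh^d\ge n^\eta$ for some fixed $\eta\in(0,1)$.
\end{itemize}
For $d=1$ these follow from the hypotheses of \cite{MS}. To pass from $\overline{\MISE}$ to $\MISE$ we use one more condition.
\begin{itemize}
\item[\bf(H5)] For some $\kappa\ge0$, $K(t+u)K(t-u)\ge e^{-\kappa|u|}K(t)^2$ for all $t$ and all $|u|\le1$.
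\end{itemize}
It holds for the Gaussian kernel and whenever $\log K$ is Lipschitz.

In Section \ref{sec:grow} the number $M$ and the densities $p_m$ depend on $n$, and we add the following hypotheses, in which $c_0>0$ is fixed.
\begin{itemize}
\item[\bf(H6)] $K$ is even and $C^2$, with $|\nabla^jK(t)|\le Ce^{-c_0|t|}$ for $j=0,1,2$.
\item[\bf(H7)] $p_m\in C^5$. There are a point $\theta=\theta_n$ and a number $\ell=\ell_n\ge9$, with $\log\ell=o(\log\min(M,n))$, such that
\[
|\nabla^jp_m|\le\ell q_m\quad(1\le j\le5),\qquad\text{where } q_m=\max\{p_m,\ \ell^{-1/2}p_m(\theta)\}.
\]
\item[\bf(H8)] $p^*(\theta)\ge c_0^M$, \ $-\nabla^2\log p^*(\theta)\le CMI$, and for all $x$
\[
\prod_mq_m(x)\le p^*(\theta)\exp\big(-c_0M\min(|x-\theta|^2,1)\big).
\]
\item[\bf(H9)] $M\to\infty$, \ $\log M\le n^{\eta/2}$, and $\eps_m:=1/\big(N_mh_m^dp_m(\theta)\big)\le n^{-\eta}$ for all $m$.
\end{itemize}
Hypothesis (H8) says that the full posterior has one dominant mode, and (H9) says that every machine has many samples within a bandwidth of that mode. For identical subset posteriors $\ell$ can be taken constant. Letting it grow allows us to cover randomly partitioned normal data. These cases are verified in Section \ref{sec:ex}.

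Put $\pb_m=\E\ph_m$ and $\Cov_m(x,y)=\Cov(\ph_m(x),\ph_m(y))$. Taylor's formula gives
\begin{equation}\label{taylor}
\pb_m(x)-p_m(x)=h_m^2\int_0^1(1-u)\int K(t)\,t^T\nabla^2p_m(x-uh_mt)\,t\,dt\,du .
\end{equation}
Since $K$ is bounded and $N_m\Cov_m$ is a difference of two probability densities on $\RR^{2d}$, we have
\begin{equation}\label{basic}
\sup|\pb_m-p_m|+\int|\pb_m-p_m|\le Ch^2,\qquad
\Cov_m(x,x)\le\frac{C\pb_m(x)}{nh^d},\qquad\iint|\Cov_m|\le\frac2{N_m}.
\end{equation}
We use two telescoping identities, the second taken from the proof of \cite[Lemma 4.1]{MS}:
\begin{align}
\E\ph^{\,*}-p^*&=\sum_m(\pb_m-p_m)\prod_{k<m}\pb_k\prod_{k>m}p_k,\label{tel1}\\
\Cov(\ph^{\,*}(x),\ph^{\,*}(y))&=\sum_m\Cov_m(x,y)\prod_{k<m}\E[\ph_k(x)\ph_k(y)]\prod_{k>m}\pb_k(x)\pb_k(y).\label{tel2}
\end{align}
Finally, we set
\[
g=(\ph^{\,*}-p^*)/\lambda,\qquad \Pi f=f-p\int f,\qquad\text{so that}\quad \Pi g=(\lh/\lambda)(\ph-p).
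\]

\section{Asymptotic analysis of MISE for a fixed number of subsets}\label{sec:fixed}

\subsection{Normalizing constant}

The first lemma, valid for every $M$, makes moments of $1/\lh$ unnecessary. Let $\omega_d$ be the volume of the unit ball.

\begin{lemma}[\bf uniform bound]\label{lem:sup}
Under {\rm(H5)}, for every realization of the samples, $\lh>0$ and
\[
\|\ph\|^2\le\sup\ph\le e^{\kappa/2}\omega_d^{-1}\Big(\sum_mh_m^{-1}\Big)^d .
\]
\end{lemma}

\begin{proof}
If $K(t)>0$, then (H5) shows that $K>0$ on the unit ball around $t$. Hence $K>0$ everywhere and $\lh>0$. Let $r=(\sum_mh_m^{-1})^{-1}$ and $|y|\le r$. By (H5) and the Cauchy--Schwarz inequality for the sum over the samples,
\[
\ph_m(x)\le e^{\kappa|y|/(2h_m)}\big(\ph_m(x+y)\,\ph_m(x-y)\big)^{1/2}.
\]
Multiplying over $m$ and dividing by $\lh$ gives $\ph(x)\le\frac12e^{\kappa/2}(\ph(x+y)+\ph(x-y))$. Now average over $|y|\le r$ and use $\int\ph=1$.
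\end{proof}

In the rest of this section $M$ and $p_1,\dots,p_M$ are fixed.

\begin{lemma}\label{lem:lam}
$\PP(\lh<\lambda/2)\le Ce^{-cnh^d}$.
\end{lemma}

\begin{proof}
Choose $\tau\in(0,\frac12)$ with $(1-\tau)^M(1-2\tau)\ge\frac12$, and then $c_1>0$ such that $A=\{\min_mp_m\ge c_1\}$ satisfies $\int_Ap\ge1-\tau$. Let $A'$ be the random set of $x\in A$ at which $\ph_m(x)<(1-\tau)p_m(x)$ for some $m$. The summands of $\ph_m(x)$ are bounded by $C/(nh^d)$, so \eqref{basic} and Bernstein's inequality give $\PP(x\in A')\le Ce^{-cnh^d}$ uniformly on $A$. By Fubini's theorem and Markov's inequality, $\int_{A'}p\le\tau$ outside an event of probability $Ce^{-cnh^d}$. In that case $\lh\ge\lambda(1-\tau)^M\int_{A\setminus A'}p\ge\lambda/2$.
\end{proof}

\subsection{Bias and variance expansion}

Define
\[
r_m=\lambda^{-1}\prod_{k\ne m}p_k,\qquad B=\frac{k_2}2\sum_mh_m^2r_m\Delta p_m,\qquad V=R\sum_m\frac{\int r_m^2p_m}{N_mh_m^d},\qquad s_0^2=h^4+\frac1{nh^d}.
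\]

\begin{lemma}\label{lem:lin}
Let $G=\sum_mr_m(\ph_m-\pb_m)$. Then $\E(\int g)^2\to0$ and
\[
\E\|\Pi g-\Pi B-G\|^2=o(s_0^2),\qquad\E\|G\|^2=V+o(s_0^2),\qquad\E\|G\|^4\le Cs_0^4 .
\]
\end{lemma}

\begin{proof}
By \eqref{taylor} and continuity of translations, $h_m^{-2}(\pb_m-p_m)\to\frac{k_2}2\Delta p_m$ in $L^1$. These functions are uniformly bounded, so they also converge in $L^2$. Hence \eqref{tel1} gives $\E g=B+o(h^2)$ in both norms. By \eqref{tel2} and \eqref{basic}, $\Var(\int g)\le C/n=o(s_0^2)$. In particular $\E(\int g)^2\to0$.

Expand $\ph^{\,*}$ in the independent centered factors $\ph_m-\pb_m$. By \eqref{basic}, the linear terms of $g$ differ from $G$ by $O(h^4/(nh^d))$ in mean squared norm, and the terms of higher degree have mean squared norm $O((nh^d)^{-2})$. The first estimate now follows from
\[
\Pi g-\Pi B-G=\Pi(\E g-B)+(g-\E g-G)-p\int(g-\E g).
\]
For the second, $\E\|G\|^2=\sum_m\int r_m^2(x)\Cov_m(x,x)\,dx$, and
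\[
N_mh_m^d\Cov_m(x,x)=\int K^2(t)p_m(x-h_mt)\,dt-h_m^d\pb_m^2(x)\to Rp_m(x)\quad\text{in }L^1 .
\]
Finally, $G$ is a sum of $O(n)$ independent centered elements of $L^2(\RR^d)$, each of squared norm at most $C/(n^2h^d)$. Expanding $\|G\|^4$ gives the third estimate.
\end{proof}

\subsection{AMISE formula}

\begin{theorem}\label{thm:fixed}
Assume {\rm(H1)--(H4)}, with $M$ and the $p_m$ fixed, and let $\AMISE=\|B-p\int B\|^2+V$. Then both $\overline{\MISE}$ and $\E[\|\ph-p\|^2;\ \lh\ge\lambda/2]$ equal $\AMISE+o(s_0^2)$. If {\rm(H5)} also holds, then
\[
\MISE=\AMISE+o\Big(h^4+\frac1{nh^d}\Big).
\]
\end{theorem}

\begin{proof}
Since $\E G=0$, Lemma \ref{lem:lin} gives $\overline{\MISE}=\E\|\Pi g\|^2=\AMISE+o(s_0^2)$. It also shows that $s_0^{-2}\|\Pi g\|^2$ is uniformly integrable. The variable $(\lambda/\lh)^2\one\{\lh\ge\lambda/2\}$ is at most $4$, and it tends to $1$ in probability because $\lh/\lambda=1+\int g$. Multiplying $\|\Pi g\|^2$ by it therefore changes the expectation by $o(s_0^2)$, which is the second assertion. Under (H5), Lemmas \ref{lem:sup} and \ref{lem:lam} bound the contribution of $\{\lh<\lambda/2\}$ to $\MISE$ by $Ch^{-d}e^{-cn^\eta}=o(1/n)$.
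\end{proof}

\begin{remark}
For $d=1$ the assertion about $\overline{\MISE}$ is \cite[Theorem 4.6]{MS}, with one derivative and one kernel moment fewer. The factor $\lambda^{-2}$ in $V$ is missing from the displayed statement there, but is present in its proof.
\end{remark}

\begin{proposition}\label{prop:inf}
Assume {\rm(H1)--(H4)} with $M\ge2$. If $K$ is positive on the open unit ball and vanishes outside the closed one, then $\E[\|\ph-p\|^2;\ \lh>0]=\infty$ for all large $n$.
\end{proposition}

\begin{proof}
Place the origin at a point where all $p_m$ are positive. Let $h_+=\max h_m$ and $\tau=\frac1{10}\min h_m$, and take $n$ so large that all $p_m$ are bounded below on $\{|x|\le6h_+\}$. Fix a unit vector $e$ and consider the following configurations:
\begin{itemize}
\item $|X_1^1+h_1e|<\tau$, and $X_1^2=X_1^1+(h_1+h_2-t)e'$ with $0<t<\tau$, $|e'|=1$, $|e'-e|<\tau/h_+$;
\item $|X_i^1+5h_+e|<\tau$ and $|X_i^2-5h_+e|<\tau$ for $i\ge2$;
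\item $|X_i^m|<\tau$ for $m\ge3$ and all $i$.
\end{itemize}
Every $\ph_m$ is positive near $X_1^1+(h_1-t/2)e'$, so $\lh>0$. The product $\ph_1\ph_2$ vanishes outside the intersection of the balls of radii $h_1,h_2$ centered at $X_1^1,X_1^2$. This set has width $t$ in the direction $e'$, and hence volume at most $t(2h_1)^{d-1}$. By the Cauchy--Schwarz inequality, $\|\ph\|^2\ge t^{-1}(2h_1)^{1-d}$. Integrating over $X_1^2-X_1^1$ in polar coordinates bounds $\E[\|\ph\|^2;\lh>0]$ below by a positive multiple of $\int_0^\tau dt/t=\infty$.
\end{proof}

\section{Asymptotic analysis of MISE for a growing number of subsets}\label{sec:grow}

We now assume (H1)--(H9) and translate so that $\theta=0$. The linearization of Section \ref{sec:fixed} is no longer available, since $\sum_m\eps_m$ may diverge and $\lh/\lambda$ need not be close to $1$. We work instead with the increments of $\log\ph^{\,*}$ near the mode, which do not involve $\lh$.

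The letter $L$ denotes a quantity of the form $C\ell^C$. By (H7), $Ln^{-\tau}\to0$ and $LM^{-\tau}\to0$ for every $\tau>0$. Put
\begin{gather*}
D=\{|x|\le1/\ell\},\qquad D_U=\{|x|\le U/\sqrt M\},\qquad w(x)=1+M|x|^2,\qquad\delta=n^{-\eta/8},\\
\Sigma=\big(-\nabla^2\log p^*(0)\big)^{-1},\qquad\eb=\frac1M\sum_m\eps_m,\qquad v=\eb\min(M,h^{-2}).
\end{gather*}
For fixed $U$ we have $D_U\subset D$. The eigenvalues of $\Sigma$ are of order $1/M$ by (H8), and $\eps_m\ge c/(nh^d)$ by (H3). Since $\delta\ell^2\to0$ and $M/\ell^2\ge\sqrt M$,
\begin{equation}\label{absorb}
LM^Ce^{C\delta M}=e^{o(M/\ell^2)}.
\end{equation}

Fix a smooth compactly supported function $\psi$ with $\psi(t)=\log(1+t)$ for $|t|\le\frac12$. On $D$ define
\begin{gather*}
\beta_m=\log(\pb_m/p_m),\qquad\xi_m=\ph_m/\pb_m-1,\\
T(x)=\sum_m\big[\beta_m(x)+\psi(\xi_m(x))-\beta_m(0)-\psi(\xi_m(0))\big],\qquad b=\E T,\qquad Z=T-b .
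\end{gather*}
Let $\Omega_n$ be the event that $|\xi_m|\le\delta$ on $D$ for all $m$. By Lemmas \ref{lem:A1} and \ref{lem:A2},
\begin{equation}\label{good}
\PP(\Omega_n^c)\le e^{-cn^{3\eta/4}},\qquad\text{and on }\Omega_n:\quad
\frac{\ph(x)}{p(x)}=\frac{\ph(0)}{p(0)}e^{T(x)},\quad|T(x)|\le C\delta M\quad(x\in D).
\end{equation}

\subsection{Bias expansion}

Let $a=\nabla b(0)$ and $Q=\frac{k_2}2\sum_mh_m^2\nabla^2(\Delta p_m/p_m)(0)$, and define
\begin{equation}\label{defB}
\cB=\frac12a^T\Sigma a+\frac18\tr(Q\Sigma Q\Sigma)+\frac1{16}(\tr Q\Sigma)^2 .
\end{equation}
Thus $\cB\asymp|a|^2/M+|Q|^2/M^2$.

\begin{lemma}\label{lem:bias}
\begin{itemize}
\item[(i)] If every $p_m$ is even, then $a=0$. In general,
\begin{equation}\label{a}
a=\sum_m\Big[\nabla\log\frac{\pb_m}{p_m}(0)+\frac R2\,\eps_m\nabla\log p_m(0)\Big]+o(M\eb).
\end{equation}
\item[(ii)] Let $b_0(x)=a\cdot x+\frac12x^TQx$. Then $|Q|=o(M)$ and, uniformly on $D$,
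\[
|b(x)-a\cdot x|\le o(1)\,w(x),\qquad|b(x)-b_0(x)|\le o(h^2+\sqrt v)\,w(x)^{3/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $p_m$ is even, then $\beta_m$ is even and $\xi_m(-x)$ has the law of $\xi_m(x)$. So $b$ is even if all $p_m$ are. Formula \eqref{a} is the first estimate of Lemma \ref{lem:A3}, summed over $m$.

Lemmas \ref{lem:A1} and \ref{lem:A3} give $|Q|\le LMh^2$ and $|\nabla^2b|\le LM(h^2+\eb)=o(M)$ on $D$. This proves the first two claims in (ii). For the last, expand $\beta_m$ to second order and $\E\psi(\xi_m)$ to first order at $0$. The same lemmas give
\[
|b(x)-b_0(x)|\le LM\big(h^3|x|^2+h^2|x|^3+\eb|x|^2\big)\le L\big(h^3+h^2M^{-1/2}+\eb\big)w(x)^{3/2},
\]
and $L\eb\le Ln^{-\eta/2}\sqrt v$.
\end{proof}

\subsection{Variance expansion}

Let $\varphi$ be the characteristic function of $K$, and define
\begin{equation}\label{defV}
\cV=\sum_m\frac{\eps_m}{(2\pi)^d}\int|\varphi(u)|^2\Big[1-2\exp\Big(-\frac{3u^T\Sigma u}{4h_m^2}\Big)+\exp\Big(-\frac{u^T\Sigma u}{h_m^2}\Big)\Big]du .
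\end{equation}
We also need
\begin{equation}\label{gamma}
\gamma(z)=\frac12\int\big(K(t)-K(t+z)\big)^2dt=\int|\varphi(u)|^2(1-\cos u\cdot z)\frac{du}{(2\pi)^d},\qquad
\Gamma(z)=\sum_m\eps_m\gamma(z/h_m).
\end{equation}
By (H6), $\int|\varphi|^2(1+|u|^2)\,du<\infty$, and $|\varphi|\ge\frac12$ near $0$. Hence $\gamma(z)\asymp\min(1,|z|^2)$. Since also $1-2e^{-3t/4}+e^{-t}\asymp\min(1,t)$ for $t>0$, we obtain
\begin{equation}\label{order}
\cV\asymp v,\qquad\Gamma(z)\asymp M\eb\min(1,|z|^2/h^2)\le v\,w(z).
\end{equation}

\begin{lemma}\label{lem:var}
\begin{itemize}
\item[(i)] For $x,y\in D$ and $|t|\le8$,
\[
\|Z(x)-Z(y)\|_{16}\le C\,\Gamma(x-y)^{1/2},\qquad\E e^{tZ(x)}\le e^{Cvw(x)}.
\]
\item[(ii)] For fixed $U$, $\Var(Z(x)-Z(y))=(2+o(1))\Gamma(x-y)$ uniformly for $x,y\in D_U$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_m=\sqrt{\eps_m}\min(1,|x-y|/h)$, so that $\sum_m\sigma_m^2\asymp\Gamma(x-y)$. The bounds for $\xi_m$ and $\nabla\xi_m$ in Lemma \ref{lem:A2}(i) give $\|\xi_m(x)-\xi_m(y)\|_k\le Ck\sigma_m$ for all $k\ge1$. As $\psi$ is Lipschitz, $Z(x)-Z(y)$ is a sum of independent centered variables $\zeta_m$ with $\|\zeta_m\|_k\le Ck\sigma_m$. The first estimate is then the Marcinkiewicz--Zygmund inequality. Since $\max_m\sigma_m\to0$, the exponential series gives $\E e^{t\zeta_m}\le1+C\sigma_m^2$. Taking $y=0$ and using \eqref{order} proves the second.

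For (ii), write $\psi(t)=t+\psi_1(t)$, where $|\psi_1'(t)|\le C|t|$. By the Cauchy--Schwarz inequality,
\[
\|\psi_1(\xi_m(x))-\psi_1(\xi_m(y))\|_2\le C\sqrt{\eps_m}\,\sigma_m .
\]
By independence, the part of $Z(x)-Z(y)$ that comes from $\psi_1$ has variance at most $Cn^{-\eta}\Gamma(x-y)$. The variance of the linear part is given by Lemma \ref{lem:A2}(iii).
\end{proof}

\subsection{Estimates away from the mode}

Write $\tn f=\|f\|/\|p\|+|\int f|$, so that $\|\Pi f\|\le\|p\|\,\tn f$. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. In the next lemma the factor $h^4+\eb$ is needed because $M$ may grow arbitrarily slowly.

\begin{lemma}\label{lem:tail}
\begin{itemize}
\item[(i)] $\|p\|^2\sim\det(4\pi\Sigma)^{-1/2}\asymp M^{d/2}$, and $p(x)\le CM^{d/2}e^{-c_0M|x|^2}$ on $D$. For fixed $U$, both $p/\phi_\Sigma$ and $p^2/(\|p\|^2\phi_{\Sigma/2})$ tend to $1$ uniformly on $D_U$.
\item[(ii)] $\tn{p\one_{D^c}}^2\le e^{-cM/\ell^2}$ and $\E\tn{g\one_{D^c}}^2\le e^{-cM/\ell^2}(h^4+\eb)$.
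\end{itemize}
\end{lemma}

\begin{proof}
Let $j\in\{1,2\}$, and let $f_1,\dots,f_M$ be nonnegative functions on a measure space with
\[
\int f_m\le C,\qquad\prod_mf_m\le\big[(1+\delta)^Mp^*(0)e^{-c_0M/\ell^2}\big]^j .
\]
The geometric mean of the $f_m$ is at most their arithmetic mean, so its integral is at most $C$. Using $p^*(0)\ge c_0^M$ and \eqref{absorb}, we get
\begin{equation}\label{amgm}
\int\prod_mf_m\le C\Big(\sup\prod_mf_m\Big)^{1-1/M}\le Cp^*(0)^je^{-c_0M/(2\ell^2)}.
\end{equation}
By (H8), this applies on $D^c$ to $f_m=p_m^j$.

On $D$, (H8) gives $p^*(x)\le p^*(0)e^{-c_0M|x|^2}$, and Lemma \ref{lem:A1} and (H7) give $|\nabla^3\log p^*|\le LM$. Hence
\[
p^*(x)=p^*(0)\exp\big(-\tfrac12x^T\Sigma^{-1}x+o(1)\big)\quad\text{uniformly on }D_U.
\]
Letting $U\to\infty$ after $n\to\infty$ yields $\int(p^*)^j\sim p^*(0)^j\det(2\pi\Sigma/j)^{1/2}$ for $j=1,2$. This proves (i) and, with \eqref{absorb}, the first part of (ii).

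For the second part, Lemma \ref{lem:A1} and the Cauchy--Schwarz inequality give, for all $x,y$,
\begin{align*}
\pb_m&\le(1+\delta)q_m,&\E[\ph_m(x)\ph_m(y)]&\le(1+\delta)^2q_m(x)q_m(y),\\
|\pb_m-p_m|/(Lh^2)&\le q_m,&|\Cov_m(x,y)|/(L\eps_m)&\le q_m(x)q_m(y).
\end{align*}
By \eqref{basic}, the two functions of one variable on the left-hand sides, and their squares, have integrals at most $C$. So do the two functions of two variables, both over $\RR^{2d}$ and along the diagonal $x=y$. We may therefore apply \eqref{amgm} to the absolute value and to the square of each term of \eqref{tel1} on $D^c$. We may also apply it to the absolute value of each term of \eqref{tel2}, on $D^c\times D^c$ and on its diagonal. Summing these bounds gives
\[
\E\tn{g\one_{D^c}}^2\le L(M^2h^4+M\eb)\,\lambda^{-2}p^*(0)^2e^{-c_0M/(2\ell^2)}.
\]
Since $p^*(0)/\lambda\le CM^{d/2}$, the claim follows from \eqref{absorb}.
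\end{proof}

\subsection{AMISE formula and criterion for consistency}

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H9)}, and let $\cB$ and $\cV$ be given by \eqref{defB} and \eqref{defV}.
\begin{itemize}
\item[(i)] If $\cB+\cV\to0$, then
\[
\MISE=\|p\|^2\Big(\cB+\cV+o(\cB+\cV+h^4)\Big),\qquad\|p\|^2\sim\det(4\pi\Sigma)^{-1/2}.
\]
\item[(ii)] Conversely, if $\|\ph-p\|/\|p\|\to0$ in probability, or if $\int|\ph-p|\to0$ in probability, then $\cB+\cV\to0$.
\end{itemize}
In particular, $\cR=\MISE/\|p\|^2$ tends to $0$ if and only if $\cB+\cV$ does.
\end{theorem}

\begin{proof}
We prove (i) in four steps. Let $s^2=\cB+\cV+h^4\to0$, and note that $s^2\ge c(h^4+\eb)\ge c/n$.

\emph{Step 1: decomposition.} Let $W=\ph^{\,*}(0)/p^*(0)$, $F=\ph^{\,*}/(\lambda W)$ and $A=\int F$. Then
\begin{equation}\label{key}
\ph-p=A^{-1}\,\Pi(F-p).
\end{equation}
On $\Omega_n$, \eqref{good} shows that $F=pe^T$ on $D$. Thus $F-p=g_0+g_1+g_2$ on $\Omega_n$, where
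\[
g_0=pT\one_D,\qquad g_1=p(e^T-1-T)\one_D,\qquad g_2=W^{-1}g\one_{D^c}+(W^{-1}-1)p\one_{D^c}.
\]

\emph{Step 2: size of the terms.} By Lemmas \ref{lem:bias} and \ref{lem:var}, uniformly on $D$,
\begin{equation}\label{Tmom}
\|T(x)\|_{16}\le Cs\,w(x)^{3/2},\qquad\E e^{8|T(x)|}\le2e^{o(1)w(x)}.
\end{equation}
Moreover $\|e^T-1-T\|_4\le\|T\|_{16}^2\|e^{|T|}\|_8$. Minkowski's inequality and the Gaussian bound on $p$ in Lemma \ref{lem:tail}(i) now give
\begin{equation}\label{g01}
\E\tn{g_0}^4\le Cs^4,\qquad\E\tn{g_1}^4\le Cs^8 .
\end{equation}
On $\Omega_n$ we have $\log W=\sum_m[\beta_m(0)+\psi(\xi_m(0))]$. Hence $|\log W|\le C\delta M$ there, and
\[
|W^{-1}-1|\le e^{C\delta M}|\log W|,\qquad\E[\log^2W;\Omega_n]\le LM^2(h^4+\eb).
\]
Also $A\ge\int_Dpe^T\ge\frac12e^{-C\delta M}$ on $\Omega_n$. By Lemma \ref{lem:tail}(ii) and \eqref{absorb},
\begin{equation}\label{g2}
\E\big[(1+A^{-2})\tn{g_2}^2;\Omega_n\big]=o(s^2).
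\end{equation}

\emph{Step 3: removal of the denominator.} On $\Omega_n$, Jensen's inequality gives $A^{-8}\le C\int_Dpe^{-8T}$, so $\E[A^{-8};\Omega_n]\le C$ by \eqref{Tmom}. Since $A-1=\int(g_0+g_1+g_2)$ on $\Omega_n$, we have $A\to1$ in probability. Therefore $\|A^{-1}\one_{\Omega_n}-1\|_4\to0$. By \eqref{key},
\[
\one_{\Omega_n}(\ph-p)-\Pi g_0=(A^{-1}\one_{\Omega_n}-1)\Pi g_0+A^{-1}\one_{\Omega_n}\Pi(g_1+g_2).
\]
By \eqref{g01}, \eqref{g2} and the Cauchy--Schwarz inequality, the right-hand side has mean squared norm $o(s^2)\|p\|^2$. By Lemma \ref{lem:sup}, \eqref{good} and (H9), the contribution of $\Omega_n^c$ to $\MISE$ is at most $C(M/h)^de^{-cn^{3\eta/4}}=o(1/n)$. Hence
\[
\cR=\E\|\Pi g_0\|^2/\|p\|^2+o(s^2).
\]

\emph{Step 4: the leading term.} Extend $T$ by zero outside $D$, and let
\[
\Phi(x,y,y')=\E\big[(T(x)-T(y))(T(x)-T(y'))\big].
\]
Then $\E\|\Pi g_0\|^2/\|p\|^2=\E\Phi(X,Y,Y')$, where $X,Y,Y'$ are independent with densities $p^2/\|p\|^2$, $p$ and $p$. By Lemma \ref{lem:bias}(ii), Lemma \ref{lem:var}(ii) and polarization, $\Phi=\Phi_0+o(s^2)$ uniformly on $D_U^3$, where
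\[
\Phi_0=(b_0(x)-b_0(y))(b_0(x)-b_0(y'))+\Gamma(x-y)+\Gamma(x-y')-\Gamma(y-y').
\]
Everywhere, $|\Phi_0|\le Cs^2(w(x)^3+w(y)^3+w(y')^3)$, and $\Phi$ satisfies the same bound with $w\one_D$ in place of $w$.

We compare $\E\Phi(X,Y,Y')$ with the expectation of $\Phi_0$ at independent points $X_0\sim\mathcal N(0,\Sigma/2)$ and $Y_0,Y_0'\sim\mathcal N(0,\Sigma)$. By Lemma \ref{lem:tail}, the complement of $D_U^3$ contributes at most $(\tau(U)+o(1))s^2$ to either expectation, where $\tau(U)\to0$ as $U\to\infty$. On $D_U^3$ the ratio of the two joint densities tends to $1$ uniformly. It follows that
\[
\cR=\E\big(b_0(X_0)-\tfrac12\tr Q\Sigma\big)^2+2\E\Gamma(X_0-Y_0)-\E\Gamma(Y_0-Y_0')+o(s^2).
\]
The variable $b_0(X_0)$ has mean $\frac14\tr Q\Sigma$ and variance $\frac12a^T\Sigma a+\frac18\tr(Q\Sigma Q\Sigma)$, so the first term is $\cB$. The differences $X_0-Y_0$ and $Y_0-Y_0'$ have covariances $\frac32\Sigma$ and $2\Sigma$. By \eqref{gamma}, the next two terms add up to $\cV$. This proves (i).

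To prove (ii), note that either assumption implies $\int_{D_1}|\ph-p|\to0$ in probability; for the first, use the Cauchy--Schwarz inequality and $\|p\|^2\asymp M^{d/2}$. Now let $X,Y$ be uniform on $D_1$, independent of each other and of the samples. Since $p\asymp M^{d/2}$ on $D_1$, the ratios $\ph(X)/p(X)$ and $\ph(Y)/p(Y)$ tend to $1$ in probability. By \eqref{good}, $H=T(X)-T(Y)\to0$ in probability. Put
\[
\sigma^2=(b(X)-b(Y))^2+\Gamma(X-Y).
\]
Lemma \ref{lem:var}, which does not require $v\to0$, gives $\E[H^2\mid X,Y]\ge\sigma^2$ and $\E[H^4\mid X,Y]\le C\sigma^4$. By the Paley--Zygmund inequality, $\PP(H^2\ge\sigma^2/2\mid X,Y)\ge c$. Hence $\sigma\to0$ in probability.

With a fixed positive probability $|X-Y|\ge M^{-1/2}$, and then $\Gamma(X-Y)\ge cv$ by \eqref{order}. So $\cV\to0$. By Lemma \ref{lem:bias}(ii), $a\cdot(X-Y)\to0$ in probability. Since $\sqrt M(X-Y)$ has a fixed rotation invariant density, $|a|^2/M\to0$. Together with $|Q|=o(M)$, this gives $\cB\to0$.
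\end{proof}

\section{Examples}\label{sec:ex}

In this section $K$ is the standard Gaussian kernel, $N_m=n$, $h_m=h$, $M\to\infty$ and $\log M=n^{o(1)}$. A bandwidth sequence is \emph{admissible} if (H4) and (H9) hold for some $\eta>0$. Consistency means $\cR\to0$, and optimality refers to admissible sequences. By Theorem \ref{thm:main}(ii), bandwidths for which $\cB+\cV$ stays away from $0$ cannot compete with consistent ones. The bandwidths below are therefore asymptotically optimal for $\MISE$ itself.

If $\Sigma=\sigma^2I/M$, the integral in \eqref{defV} is Gaussian, and
\begin{equation}\label{chi}
\cV=(4\pi)^{-d/2}M\eb\,\chi(Mh^2/\sigma^2),\qquad
\chi(t)=1-2\Big(1+\frac3{4t}\Big)^{-d/2}+\Big(1+\frac1t\Big)^{-d/2}.
\end{equation}
Here $0<\chi<1$, $\chi(0+)=1$, and $\chi(t)\sim d/(4t)$ as $t\to\infty$.

\subsection{Optimal bandwidth for identical skewed subset posteriors}

Let $p_m=f$ for all $m$. Assume that $f\in C^5$ has bounded derivatives, satisfies (H3), and has a unique maximizer $\theta$, at which $J=-\nabla^2\log f(\theta)$ is positive definite. Then (H7) holds for a large constant $\ell$, because $\ell q_m\ge\ell^{1/2}f(\theta)$. Hypothesis (H8) holds because the maximum is unique and nondegenerate and $f$ vanishes at infinity.

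\begin{corollary}\label{cor:skew}
Suppose that $\nu=\nabla\Delta f(\theta)/f(\theta)\ne0$. A consistent admissible bandwidth exists if and only if $M=o(n^{4/(d+2)})$. For every such bandwidth $\cR\sim\frac18Mh^4\,\nu^TJ^{-1}\nu+\cV$, and the optimal relative error is of order
\begin{equation}\label{skewrate}
\min\big\{Mn^{-4/(d+4)},\ (M^{d+2}n^{-4})^{1/(d+6)}\big\}.
\end{equation}
\end{corollary}

\begin{proof}
Since $\nabla f(\theta)=0$, \eqref{a} and Lemma \ref{lem:A1} give $a=\frac12Mh^2(\nu+o(1))+o(M\eb)$. Also $|Q|\le CMh^2$. The quantity $M\eb^2$ equals $v\eb$ if $Mh^2\le1$ and $v^2Mh^4$ otherwise, so it is $o(v+Mh^4)$ when $v\to0$. Theorem \ref{thm:main} now gives the formula for $\cR$, and shows that consistency is equivalent to
\[
Mh^4+\frac{\min(M,h^{-2})}{nh^d}\to0.
\]
The infimum of this expression over $h$ has the order \eqref{skewrate}, which is attained at $h=n^{-1/(d+4)}$ or at $h=(Mn)^{-1/(d+6)}$. It tends to $0$ exactly when $M=o(n^{4/(d+2)})$, and both bandwidths are then admissible.
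\end{proof}

\subsection{Optimal bandwidth for normal subset posteriors}

Let $p_m=\mathcal N(\mu_m,I)$, with the origin chosen so that $\sum_m\mu_m=0$. Assume that $\frac1M\sum_m|\mu_m|^2\le C_1$ and that $\Lambda=\max_m|\mu_m|$ is $o(\log\min(M,n))$.

We check (H7) and (H8) with $\theta=0$ and $\ell=e^{C_2(1+\Lambda)}$, where $C_2$ is a large constant. We have $|\nabla^jp_m(x)|\le C(1+|x-\mu_m|)^5p_m(x)$. This is at most $\ell p_m(x)$ if $|x-\mu_m|\le2\Lambda$, and at most $Ce^{-\Lambda^2}\le\ell^{1/2}p_m(0)$ otherwise. This gives (H7). Next let $r^2=4(C_1+1)$. For $|x|\le r$ we have $q_m(x)=p_m(x)$, so $\prod_mq_m(x)=p^*(0)e^{-M|x|^2/2}$. For $|x|>r$ we have $\log(q_m(x)/p_m(0))\le|\mu_m|^2-r^2/4$, so $\prod_mq_m(x)\le p^*(0)e^{-M}$. The other conditions in (H8) are immediate.

Here $\Sigma=I/M$, $Q=Mh^2I$ and $\sum_m\nabla\beta_m(0)=0$. With
\[
S=\frac1M\sum_me^{|\mu_m|^2/2},\qquad S'=\frac1M\sum_m\mu_me^{|\mu_m|^2/2},
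\]
formulas \eqref{defB}, \eqref{a} and \eqref{chi} become
\begin{equation}\label{normal}
\cB+\cV=\frac{d(d+2)}{16}h^4+\frac{MS\,\chi(Mh^2)}{2^{d/2}nh^d}+\frac{M\,|S'+o(S)|^2}{2^{d+3}n^2h^{2d}} .
\end{equation}
For admissible $h$, the error $\cR$ is asymptotic to \eqref{normal} as soon as either of them tends to $0$.

\paragraph{Equal means.} If all $\mu_m=0$, then $S=1$, and the last term is absent by Lemma \ref{lem:bias}(i). For $d=1$ this is \eqref{intro}. The minimum of \eqref{normal} is of order $\min\{(M/n)^{4/(d+4)},n^{-4/(d+6)}\}$, and a minimizing $h^4$ has the same order. The two limits of $\chi$ then give
\begin{align*}
h^{\rm opt}&\sim\Big(\frac{4M}{(d+2)2^{d/2}n}\Big)^{1/(d+4)}&&\text{if }M\ll n^{2/(d+6)},\\
h^{\rm opt}&\sim(2^{d/2}n)^{-1/(d+6)},\qquad\cR\sim\frac{d(d+6)}{16}(2^{d/2}n)^{-4/(d+6)}&&\text{if }M\gg n^{2/(d+6)}.
\end{align*}
For $d=1$ the first line agrees with the bandwidth $\big(\frac{16}9\frac{M^3}{2M-1}\big)^{1/10}n^{-1/5}$ of \cite{MS}. For $n^{2/7}\ll M\le n^{1-\tau}$, with $\tau>0$ fixed, that bandwidth gives $\cR\asymp(M/n)^{4/5}$, whereas the optimum is of order $n^{-4/7}$.

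\paragraph{Unbalanced means.} Suppose that $\Lambda\le C$ and $|S'|\ge c$. An example in $d=1$ has two thirds of the means at $-1$ and one third at $2$. For $M\le n^{2-\tau}$, balancing the first term of \eqref{normal} against each of the others gives the optimal order
\[
\min\big\{(M/n)^{4/(d+4)},\ n^{-4/(d+6)}\big\}+(M/n^2)^{2/(d+2)}.
\]
There is thus a second transition at $M\asymp n^{8/(d+6)}$, after which the bias caused by the logarithm outweighs the variance. For $M\ge n^2$ no admissible bandwidth is consistent.

\paragraph{Randomly partitioned data.} Consider i.i.d.\ normal data with unknown mean and known covariance, a flat prior, and subsets of equal size. After rescaling, $\mu_m=\mu_m'-\frac1M\sum_k\mu_k'$ with independent standard normal $\mu'_m$. Let (H4) hold and let $M\le n^{1-\tau}h^d$. Since $\Lambda^2\le(2+o_{\PP}(1))\log M$, the assumptions above and (H9) hold with probability tending to $1$.

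To evaluate $S$, let $t=\log M+\frac{d-1}2\log\log M$. With probability $1-O((\log M)^{-1/2})$, all $|\mu_m'|^2/2$ are at most $t$. The average of the variables $e^{|\mu_m'|^2/2}\one\{|\mu'_m|^2\le2t\}$ has mean $\omega_d(t/\pi)^{d/2}$ and variance $O(t^{d-3/2})$. Centering the $\mu'_m$ changes each term by a factor $1+o_\PP(1)$, uniformly in $m$. So $S\sim\omega_d(\pi^{-1}\log M)^{d/2}$ in probability. The ratio of the third term of \eqref{normal} to the second is at most $CM(1+\Lambda^2)S/(nh^d)$, which tends to $0$. Passing to almost surely convergent subsequences, we find that the error conditional on the data satisfies
\[
\cR\sim\frac{d(d+2)}{16}h^4+\omega_d\Big(\frac{\log M}{2\pi}\Big)^{d/2}\frac{M\chi(Mh^2)}{nh^d}\qquad\text{in probability,}
\]
provided that the right-hand side tends to $0$.

\subsection{Optimal bandwidth for gamma subset posteriors}

Let $d=1$ and $p_m(x)=f(x)\propto x^{\alpha-1}e^{-x}\one\{x>0\}$ with $\alpha>6$. Corollary \ref{cor:skew} applies with $\theta=\alpha-1$, $J=1/\theta$ and $\nu=2/\theta^2$. Consistency is attainable if and only if $M=o(n^{4/3})$, and for consistent admissible bandwidths
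\[
\cR\sim\frac{Mh^4}{2\theta^3}+\frac{M\,\chi(Mh^2/\theta)}{2\sqrt\pi f(\theta)\,nh}.
\]
Replacing $\chi$ by $1$ would wrongly put the threshold at $n^{4/5}$. For $n^{2/5}\ll M\ll n^{4/3}$, the optimal bandwidth is
\[
h^{\rm opt}\sim\Big(\frac{3\theta^4}{16\sqrt\pi f(\theta)\,Mn}\Big)^{1/7}.
\]

\section{Appendix}

We prove the estimates for a single subset that were used in Section \ref{sec:grow}. The hypotheses and notation are those of that section, and all bounds are uniform in $m$.

\begin{lemma}[\bf smoothing bias]\label{lem:A1}
The function $\log q_m$ is $\ell$-Lipschitz, and $q_m=p_m\asymp p_m(0)$ on $D$. On $\RR^d$,
\[
|\pb_m-p_m|\le Lh^2q_m,\qquad\Cov_m(x,x)\le L\eps_mq_m(x)^2 .
\]
On $D$,
\[
|\nabla^j\beta_m|\le Lh^2\quad(0\le j\le3),\qquad
\Big|\nabla^j\Big(\beta_m-\frac{k_2h_m^2}2\frac{\Delta p_m}{p_m}\Big)\Big|\le Lh^3\quad(0\le j\le2).
\]
\end{lemma}

\begin{proof}
By (H7), $|\nabla q_m|\le\ell q_m$ almost everywhere, which is the Lipschitz bound. On $D$ it gives $e^{-1}\le q_m/p_m(0)\le e$. Since $e^{-1}>\ell^{-1/2}$, we get $q_m=p_m$ there. It also gives
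\begin{equation}\label{env}
|\nabla^jp_m(x+y)|\le\ell q_m(x)e^{\ell|y|}\quad(j\le5),\qquad p_m(x+y)\le q_m(x)e^{\ell|y|}.
\end{equation}
As $\ell h\to0$, (H6) allows us to differentiate \eqref{taylor} under the integral. We obtain $|\nabla^j(\pb_m-p_m)|\le Lh^2q_m$ for $j\le3$. One more term of the Taylor expansion gives $|\nabla^j(\pb_m-p_m-\frac{k_2}2h_m^2\Delta p_m)|\le Lh^3q_m$ for $j\le2$. The bounds on $\beta_m=\log(1+(\pb_m-p_m)/p_m)$ follow by the chain rule. Finally, \eqref{basic} gives $\Cov_m(x,x)\le C\eps_mp_m(0)\pb_m(x)$, and $p_m(0)\le\ell^{1/2}q_m(x)$.
\end{proof}

\begin{lemma}[\bf fluctuations]\label{lem:A2}
\begin{itemize}
\item[(i)] $\|h^j\nabla^j\xi_m(x)\|_k\le Ck\sqrt{\eps_m}$ for $x\in D$, $j=0,1,2$ and $k\ge1$.
\item[(ii)] $\PP(\sup_D|\xi_m|>\delta)\le e^{-cn^{3\eta/4}}$.
\item[(iii)] For fixed $U$, $\Var(\xi_m(x)-\xi_m(y))=(2+o(1))\,\eps_m\gamma((x-y)/h_m)$ uniformly for $x,y\in D_U$.
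\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi_m=\sum_i(Y_i-\E Y_i)$, where
\[
Y_i(x)=\frac{K((x-X_i^m)/h_m)}{N_mh_m^d\,\pb_m(x)},\qquad\E Y_i(x)=\frac1{N_m}.
\]
By (H6), Lemma \ref{lem:A1} and $Lh\to0$, we have $h^j|\nabla^jY_i(x)|\le C\eps_me^{-c_0|x-X_i^m|/h_m}$ on $D$. By \eqref{env}, $N_m\E e^{-2c_0|x-X_i^m|/h_m}\le C/\eps_m$. Each component of $h^j\nabla^j\xi_m(x)$ is therefore a sum of independent centered variables bounded by $C\eps_m$, with total variance at most $C\eps_m$. Bernstein's inequality gives
\[
\PP\big(h^j|\nabla^j\xi_m(x)|>t\big)\le C\exp\Big(-\frac{ct^2}{\eps_m(1+t)}\Big),
\]
which implies (i). Since $|\nabla\xi_m|\le Cn/h\le Cn^2$ on $D$, part (ii) follows from this inequality with $j=0$ and $t=\delta/2$, by a union bound over an $n^{-3}$-net of $D$.

For (iii), put $z=(y-x)/h_m$. The variance equals
\[
\eps_m\int\Big(\frac{p_m(0)}{\pb_m(x)}K(t)-\frac{p_m(0)}{\pb_m(y)}K(t+z)\Big)^2\,\frac{p_m(x-h_mt)}{p_m(0)}\,dt .
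\]
The two coefficients of $K$ tend to $1$. They differ by at most $L|x-y|$, which is $o(\min(1,|z|))$ because $L/\sqrt M\to0$ and $Lh\to0$. Let $t_*=\min(|t|,|t+z|)$. By \eqref{env}, $|p_m(u)/p_m(0)-1|\le\ell|u|e^{\ell|u|}$, and $|x-h_mt|\le U/\sqrt M+h_mt_*$. So the last ratio in the integral is $1+o(1)e^{c_0t_*}$. By (H6),
\[
|K(t)-K(t+z)|\le C\min(1,|z|)e^{-c_0t_*}.
\]
Hence the integral is $2\gamma(z)+o(\min(1,|z|^2))=(2+o(1))\gamma(z)$.
\end{proof}

\begin{lemma}[\bf bias of the logarithm]\label{lem:A3}
The function $\Psi_m(x)=\E\psi(\xi_m(x))$ satisfies
\[
\Big|\nabla\Psi_m(0)-\frac R2\eps_m\nabla\log p_m(0)\Big|\le Ln^{-\eta}\eps_m,\qquad\sup_D|\nabla^2\Psi_m|\le L\eps_m .
\]
\end{lemma}

\begin{proof}
Fix an integer $k_0\ge3+4/\eta$ and write $\psi(t)=\sum_{k=1}^{k_0}(-1)^{k-1}t^k/k+\rho(t)$. Then $|\rho'(t)|\le C|t|^{k_0}$ and $|\rho''(t)|\le C|t|^{k_0-1}$ for all real $t$. By Lemma \ref{lem:A2}(i) and H\"older's inequality, the first two derivatives of $\E\rho(\xi_m)$ are at most $Ch^{-2}\eps_m^{(k_0+1)/2}\le C\eps_m^2$ on $D$.

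Say that a function is $O_2(t)$ if it and its first two derivatives are bounded by $Lt$ on $D$. By \eqref{env},
\[
\E Y_1(x)^k=N_m^{-1}(N_mh_m^d)^{1-k}\,\pb_m(x)^{-k}\int K^k(t)\,p_m(x-h_mt)\,dt=O_2(\eps_m^{k-1}/N_m).
\]
For $2\le k\le k_0$, the $k$th cumulant of $\xi_m(x)$ is $N_m$ times that of $Y_1(x)$. It is thus a linear combination of products $N_m\prod_i\E Y_1^{j_i}$ with $\sum_ij_i=k$. Since $1/N_m\le C\eps_m$, it is $O_2(\eps_m^{k-1})$.

As $\E\xi_m=0$, the moment $\E\xi_m^k$ is a sum of products of cumulants over partitions into blocks of size at least $2$. Hence $\E\xi_m^2=O_2(\eps_m)$ and $\E\xi_m^k=O_2(\eps_m^2)$ for $3\le k\le k_0$. This proves the bound on $\nabla^2\Psi_m$, and shows that $\nabla\Psi_m=-\frac12\nabla\E\xi_m^2+O(L\eps_m^2)$. Finally,
\[
\E\xi_m(x)^2=\frac{\int K^2(t)\,p_m(x-h_mt)\,dt}{N_mh_m^d\,\pb_m(x)^2}-\frac1{N_m}.
\]
By \eqref{env} and Lemma \ref{lem:A1}, its gradient at $0$ is $-R\eps_m\nabla\log p_m(0)+O(Lh\eps_m)$.
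\end{proof}

\begin{thebibliography}{99}

\bibitem{BDH} R. Bardenet, A. Doucet and C. Holmes, On Markov chain Monte Carlo methods for tall data, arXiv:1505.02827.

\bibitem{CLY} P. Carlotti, S. Liu and Y. Yao, Product Monte Carlo: expectation under a product of densities, arXiv:2610.12702.

\bibitem{Epa} V. A. Epanechnikov, Non-parametric estimation of a multivariate probability density, \emph{Theory Probab. Appl.} 14 (1969).

\bibitem{KMC} K. Kotsiopoulos, A. Miroshnikov and E. Conlon, Asymptotic properties and approximation of Bayesian logspline density estimators for communication-free parallel computing methods, arXiv:1710.09071.

\bibitem{KSa} D. Kristensen and B. Salani\'e, Higher-order properties of approximate estimators, \emph{J. Econometrics} 198 (2017).

\bibitem{KSh} D. Kristensen and Y. Shin, Estimation of dynamic models with nonparametric simulated maximum likelihood, \emph{J. Econometrics} 167 (2012).

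\bibitem{MS} A. Miroshnikov and E. Savelev, Asymptotic properties of parallel Bayesian kernel density estimators, arXiv:1611.02874.

\bibitem{NWX} W. Neiswanger, C. Wang and E. P. Xing, Asymptotically exact, embarrassingly parallel MCMC, \emph{Proc. UAI} (2014); arXiv:1311.4780.

\bibitem{Par} E. Parzen, On estimation of a probability density function and mode, \emph{Ann. Math. Statist.} 33 (1962).

\bibitem{Ros} M. Rosenblatt, Remarks on some nonparametric estimates of a density function, \emph{Ann. Math. Statist.} 27 (1956).

\bibitem{WKP} S. R. White, T. Kypraios and S. P. Preston, Fast approximate Bayesian computation for discretely observed Markov models using a factorised posterior distribution, arXiv:1301.2975.

\end{thebibliography}

\end{document}
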